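# Private Model Personalization at the Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model personalization under user-level differential privacy (DP). Each of $n$ users combines a shared parameter in $\mathbb R^p$ with a personal head described by $h$ bits, and the loss is convex in the shared parameter once the head is fixed. Because users choose their own heads, the objective is non-convex. The known general method, the exponential mechanism, has excess loss $\widetilde O(p/(n\epsilon))$. We give an $(\epsilon,\delta)$-DP algorithm whose excess loss over the global optimum is $\widetilde O\big(\sqrt p/(n\epsilon)+\sqrt h/(n\epsilon)^{1/3}\big)$. The first term is the optimal rate for convex losses. The second is independent of the dimension, and we show that it is necessary even with two heads. This determines the minimax rate, up to logarithms, for polynomially many heads.

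We then consider classification with margin $\gamma$, a shared $k$-dimensional embedding, $m$ samples per user and arbitrary user distributions. For separable data and $k^3\le m\ll\gamma^{-2}$, we show that the minimax error is $\widetilde\Theta\big(\min\{1,\ k/m+k/(\gamma^2n\epsilon\sqrt m)\}\big)$. The factor $\sqrt m$ cannot be gained under pure DP. Our constructions are information-theoretic.

## 1 Introduction

In model personalization, users with different data distributions train one shared parameter, and each completes it with a small personal head. The standard example is a shared embedding $U\in\mathbb R^{d\times k}$ with local vectors $v_i\in\mathbb R^k$ [CHMS21]. Clustered learning, where the head selects one of several shared models, is another. The shared parameter is public, so it should hide each user's entire dataset. The basic question is how many users this takes.

For convex losses in $p$ parameters, the answer is of order $\sqrt p/\epsilon$ [BST14]. For general non-convex losses it is of order $p/\epsilon$ [GTU23, GLOT23]. Personalization lies between the two, since each user's loss is a minimum, over heads, of convex functions. Jain et al. [JRS+21] and Snedeker, Zhou and Bassily [SZB25] analyze alternating minimization for least squares with isotropic features and diverse users. Outside that model, both use the exponential mechanism, whose cost is linear in the number of shared parameters.

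We show that personalization can be done at the convex rate, with no assumption on covariances, diversity or initialization.

### 1.1 Contributions

**Global optimization at the convex rate:** Suppose each user's loss is a minimum of $L$ convex $G$-Lipschitz functions, capped at 1, and let $h=\log(2L)$. We obtain excess loss
$$\widetilde O\left(\frac{G\sqrt p}{n\epsilon}+\sqrt h\Big(\frac{G^2}{n\epsilon}\Big)^{1/3}\right)$$
(Theorem 5). The algorithm interleaves noisy gradient descent with privately sampled *hints*, which let users discard wrong heads. The privacy cost of a hint does not depend on $p$.

**A matching lower bound:** For $G=1$ and $2\le L\le\mathrm{poly}(n)$, the minimax excess loss is as follows, up to logarithms (Theorem 6).

| Dimension | Minimax excess loss |
|---|---|
| $p\le(n\epsilon)^{2/3}$ | $p/(n\epsilon)$ |
| $(n\epsilon)^{2/3}\le p\le(n\epsilon)^{4/3}$ | $(n\epsilon)^{-1/3}$ |
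| $(n\epsilon)^{4/3}\le p\le(n\epsilon)^2$ | $\sqrt p/(n\epsilon)$ |

**Optimal dimension-independent classification:** On separable data, the bound of [SZB25] is $\widetilde O\big(\frac1{\gamma\sqrt m}+\frac{k}{\gamma^2n\epsilon}\big)$. For $m\ge k^3$ we obtain $\widetilde O\big(\frac km+\frac{k}{\gamma^2n\epsilon\sqrt m}\big)$ (Theorem 8). This is optimal when users have too few samples to learn alone. Under pure DP, the privacy term of [SZB25] is optimal (Theorem 9).

### 1.2 Related Work

**Private personalization:** The closest works are [JRS+21] and [SZB25]. We use the classification model of [SZB25] and its random projection step, which goes back to [NUZ20, BMS22]. Privacy models for personalization are compared in [ABS+24]. Non-private bounds with few samples per user appear in [ABB+24].

**Private non-convex optimization:** Square-root dependence on the dimension is known for particular problems, including PCA [DTTZ14] and Euclidean clustering [GKM20]. We know of no earlier bound of this kind for minima of arbitrary convex functions.

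**User-level privacy:** Savings of $\sqrt m$ are known when all users sample from one distribution [LSA+21], and [GKK+23] gives a general reduction for that case. Here the distributions differ and must themselves be hidden.

**Techniques:** We use online gradient descent [Zin03], multiplicative weights [LW94], dyadic blocks as in [DNPR10], and the value of a game as a potential, as in [RSS12]. Excluding discrete choices by tangent planes is the idea of Benders decomposition [Geo72]. Our fine-tuning step resembles [DTN20]. The lower bounds draw on the random convex functions of [Fel16], the hardness of private selection [SU17], and fingerprinting [DSS+15, CWZ23]. To our knowledge, the hint mechanism is new.

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^p$. Matrices carry the Frobenius norm, and $\log$ has base 2. The notation $\widetilde O$ hides factors polylogarithmic in $n,m,k,G,1/\gamma$ and $1/\delta$. We assume $\epsilon\le1$ and $\delta\le1/e$. In upper bounds we write
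$$\mu=\frac{\epsilon}{3\sqrt{\ln(1/\delta)}}.$$

An algorithm $\mathcal A$ is **$(\epsilon,\delta)$-user-level DP** if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all inputs $S,S'$ that differ in one user's data. We account for privacy by zero-concentrated DP (zCDP). By Lemma 10, $\mu^2$-zCDP implies $(\epsilon,\delta)$-DP.

**Billboard Model.** A trusted server publishes a user-level DP transcript. Each user computes a model from the transcript and their own data. Our algorithms have this form. Our classification lower bound holds under the weaker requirement of *joint DP*: for each $i$, the models of all other users are jointly DP in the data of user $i$.

## 3 Gradient Descent with Private Hints

### 3.1 Problem Setting and Assumptions

**Assumption 1.** User $i$ holds convex, $G$-Lipschitz functions $f_{i,1},\dots,f_{i,L}:\mathbb B\to[0,\infty)$, where $G\ge1$.

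We call $v\in[L]$ a head and put $h=\log(2L)$. The objective is
$$F(\theta)=\frac1n\sum_i f_i(\theta),\qquad f_i(\theta)=\min\Big\{1,\ \min_{v\in[L]}f_{i,v}(\theta)\Big\}.$$
Continuous heads are handled by a net, so heads in $\mathbb R^k$ have $h=\widetilde O(k)$.

We add a default head $f_{i,0}\equiv1$, and replace by the constant 1 any head that exceeds 1 everywhere. This leaves $f_i$ unchanged and ensures $f_{i,v}\le1+2G\le3G$.

Section 4 runs the algorithm on subsets of the users. We therefore treat $n$ as a public normalizer and let sums over $i$ range over the participants. Privacy holds for any number of participants and also hides whether a user participates. Utility holds when there are at most $n$.

### 3.2 Main Algorithm

Suppose that users could see a noisy copy $\tilde u\sim\mathcal N(u,\sigma^2I)$ of an optimum $u$. It is at distance about $\sigma\sqrt p$ from $u$, so it is useless as a model. It does, however, evaluate any fixed tangent plane of $f_{i,v}$ at $u$ to accuracy $G\sigma$. Tangent planes are lower bounds, so users can rule out heads. The KL divergence of $\tilde u$ from pure noise is at most $1/(2\sigma^2)$, whatever $p$ is.

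The server cannot choose $u$ privately. We show that it can nevertheless publish vectors that work almost as well as such copies.

**Schedule.** Let $T$ be the least power of two that is at least $\max\{h,\sqrt h\,(Gn\mu)^{1/3}\}$. Set
$$J=\lfloor\log(T/h)\rfloor,\qquad\Lambda=\ln(2T^2),\qquad\sigma_j=\frac{2^{-j}}{\sqrt{2\Lambda}},\qquad\kappa=\frac1{(4J+3)G}.$$
There are $T$ rounds of $T$ gradient steps each. For $0\le j\le J$, a *block of level $j$* is a set of rounds $\{(b-1)2^j+1,\dots,b2^j\}$. When a block ends, the server publishes a hint for it. Blocks that end together are treated in order of level.

A level-$j$ hint is *honest for $u$* if it is a fresh sample from $\mathcal N(u,\sigma_j^2I)$. Thus coarse hints are frequent and precise hints are rare. Iterates lie in a fixed finite $\frac1{4T^2}$-net $\Theta\subset\mathbb B$ that contains 0.

A *claim* is a pair $(v,c)$ with $v\in\{0,\dots,L\}$ and $c\in\{1/T,2/T,\dots,1\}$. It asserts that head $v$ has loss at most $c$.

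> **Algorithm 1: Head Elimination** (one user, index $i$ omitted)
>
> All claims are initially alive. In round $t=1,\dots,T$:
>
> 1. Let $w_t(v,c)\propto e^{-\kappa tc}$ be a probability distribution on the alive claims.
> 2. At each step $s$ of the round, receive $\theta_s$. For each $v$, form $a_{v,s}(u)=f_v(\theta_s)+\langle g_{v,s},u-\theta_s\rangle$, where $g_{v,s}$ is a subgradient of norm at most $G$, chosen by a fixed rule. Answer with $a_s=\sum_{v,c}w_t(v,c)\,a_{v,s}$.
> 3. Let $A_{v,t}$ be the average of $a_{v,s}$ over the round. For each block $I$ that ends now, receive its hint $\tilde u$ and delete every claim with $\sum_{t'\in I}\big(A_{v,t'}(\tilde u)-c\big)>G$.

The claim $(0,1)$ is never deleted, so $w_t$ is well defined. A *history* is any sequence of iterates and hints that follows a prefix of the schedule.

**Lemma 2.** There is an absolute constant $C_0$ such that the following holds with $r=C_0Gh\log^3(2T)/T$. Fix $u\in\Theta$, and let the iterates be chosen by any adaptive rule.

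(a) If all hints are honest for $u$, then $\mathbb E\big[T^{-2}\sum_sa_s(u)\big]\le f(u)+r$.

(b) Start from an arbitrary history. If all later hints are honest for $u$, then the same sum over the remaining steps has expectation at most $1+r$.

The server uses the value of this game. For user $i$, a history $\pi$ and $u\in\Theta$, define $V_i(\pi,u)$ by backward induction. It is 0 if $\pi$ is complete. Otherwise,
$$V_i(\pi,u)=\begin{cases}\max_{\theta\in\Theta}\big[T^{-2}a_i^{\pi,\theta}(u)+V_i(\pi\circ\theta,u)\big]&\text{if a step is next},\\[2pt]\mathbb E_{\tilde u\sim\mathcal N(u,\sigma_j^2I)}V_i(\pi\circ\tilde u,u)&\text{if a level-}j\text{ hint is next},\end{cases}\tag{1}$$
where $a_i^{\pi,\theta}$ is the user's answer to $\theta$ after $\pi$. Always playing $\theta=u$ gives nonnegative payoffs. Together with Lemma 2, this shows
$$0\le V_i(\pi,u)\le1+r,\qquad V_i(\emptyset,u)\le f_i(u)+r.\tag{2}$$

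> **Algorithm 2: Gradient Descent with Private Hints** (server)
>
> If $r>1$, return 0. Otherwise set $\theta_1=0$ and
> $$\nu=\frac{2GT}{n\mu},\qquad\eta=\frac{\sqrt2}{T\sqrt{G^2+p\nu^2}},\qquad\beta_j=\frac\mu4\sqrt{\frac{2^j}{(J+1)T}}.$$
> Follow the schedule, with each participant running Algorithm 1.
>
> 1. **At step $s$:** let $a_{i,s}$ be the answer of user $i$ to $\theta_s$, and let $\bar a_s=\frac1n\sum_ia_{i,s}$. Publish $\hat g_s=\nabla\bar a_s+\xi_s$, where $\xi_s\sim\mathcal N(0,\nu^2I)$. Obtain $\theta_{s+1}$ by projecting $\theta_s-\eta\hat g_s$ onto $\mathbb B$ and rounding to $\Theta$.
> 2. **At a level-$j$ hint after history $\pi$:** define
> $$\mathrm{score}(\tilde u)=\min_{u\in\Theta}\Big[T^{-2}\sum_{s\text{ played}}\langle\hat g_s,u\rangle+\frac1n\sum_iV_i(\pi\circ\tilde u,u)\Big].$$
> Publish a sample from the density proportional to $\exp\big(-\|\tilde u\|^2/(2\sigma_j^2)-\beta_jn\,\mathrm{score}(\tilde u)\big)$.
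>
> **Return** $\theta^{\rm priv}$, chosen uniformly from $\theta_1,\dots,\theta_{T^2}$.

The score asks whether some $u$ would still give a small total loss if all later hints were honest for it. The minimizing $u$ is never published, and it may change from hint to hint. Past losses enter only through the public vectors $\hat g_s$, and future losses only through the bounded values $V_i$. The sensitivity of the score therefore does not grow with $G$, which is essential in Section 4.

**Lemma 3.** The transcript of Algorithm 2 is $\mu^2$-zCDP at the user level.

**Lemma 4.** If $r\le1$, then
$$\mathbb EF(\theta^{\rm priv})-\min_{\mathbb B}F\le r+\frac{2G}T+\frac{3G\sqrt p}{n\mu}+\frac{14\Lambda\sqrt{J+1}\,T^2}{n\mu\sqrt h}.$$

**Theorem 5.** Under Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-user-level DP, and
$$\mathbb EF(\theta^{\rm priv})-\min_{\mathbb B}F\le\frac{3G\sqrt p}{n\mu}+O\left(\sqrt h\Big(\frac{G^2}{n\mu}\Big)^{1/3}\log^3(2T)\right).$$
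In particular, excess loss $\alpha$ is attained with $n=\widetilde O\big(\frac{G\sqrt p}{\alpha\epsilon}+\frac{G^2h^{3/2}}{\alpha^3\epsilon}\big)$ users.

### 3.3 Lower Bound

**Theorem 6.** Let $G=1$, $L=2$ and $\delta=o(1/n)$. Every $(\epsilon,\delta)$-user-level DP algorithm with output in $\mathbb B$ has, on some instance, expected excess loss
$$\Omega\left(\min\Big\{1,\ \frac{\sqrt p}{n\epsilon}+\min\Big\{\frac p{n\epsilon},\frac1{(n\epsilon)^{1/3}}\Big\}\Big\}\right).$$

The exponential mechanism [MT07] on a $1/n$-net has excess loss $\widetilde O(p/(n\epsilon))$. For $2\le L\le\mathrm{poly}(n)$, the better of this bound and Theorem 5 matches Theorem 6 up to logarithms.

### 3.4 Population Risk

Now let user $i$ hold $m$ independent samples from an arbitrary distribution $\mathcal D_i$. Let $\ell(\theta,v,z)\ge0$ be convex and $G$-Lipschitz in $\theta$. We consider $m\le G^2$, where the guarantee $G/\sqrt m$ for learning alone is vacuous. If users fine-tune the published parameter, the effective Lipschitz constant falls to $G/\sqrt m$.

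**Corollary 7.** There is an $(\epsilon,\delta)$-user-level DP billboard algorithm that gives user $i$ a model $(\theta_i,v_i)$ such that, for fresh $z_i\sim\mathcal D_i$,
$$\frac1n\sum_i\mathbb E\min\{1,\ell(\theta_i,v_i,z_i)\}\le\min_{\theta\in\mathbb B}\frac1n\sum_i\min_v\mathbb E\,\ell(\theta,v,z_i)+\widetilde O\left(\sqrt{\frac hm}+\frac{G\sqrt p}{n\epsilon\sqrt m}+\sqrt h\Big(\frac{G^2}{nm\epsilon}\Big)^{1/3}\right).$$

**Comparison with [SZB25]:** Taking $\theta=U/\sqrt k$, $p=dk$ and $h=\widetilde O(k)$ covers shared embeddings with bounded features and heads, any nonnegative convex Lipschitz loss, and arbitrary user covariances. General losses and covariances are the two open directions in [SZB25]. Corollary 7 addresses their statistical side only. The least-squares algorithm of [SZB25] is efficient, whereas sampling our hints is not.

## 4 Margin-based Guarantees for Classification

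User $i$ holds $m$ samples from an arbitrary distribution $\mathcal D_i$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. Fix $\gamma\in(0,1]$ and $k\le m$. In the notation of [SZB25], $\gamma=\rho/(r\Gamma)$. Our benchmark is
$$\mathrm{OPT}=\min_{U^\top U=I_k,\ \|v_i\|\le1}\ \frac1n\sum_i\mathbb E_{\mathcal D_i}\Big(1-\frac{y\langle x,Uv_i\rangle}\gamma\Big)_+.$$
It is zero exactly when all users are separable with margin $\gamma$ through a common embedding. Write $\mathrm{Err}$ for the average population 0-1 error of the users' classifiers.

Draw $M\in\{\pm1/\sqrt{d'}\}^{d'\times d}$ uniformly, with $d'=O(\gamma^{-2}\log(2nm))$, and put $\phi(x)=Mx/\max\{1,\|Mx\|/2\}$. Let $\mathbb B$ be the unit ball of $\mathbb R^{d'\times k}$. Let $\mathcal V$ be a $\gamma/(16\sqrt k)$-net of the unit ball of $\mathbb R^k$, with $\log|\mathcal V|=\widetilde O(k)$. Define
$$\psi_{\theta,v}(x)=\frac{4\sqrt k}\gamma\langle\theta v,\phi(x)\rangle.$$

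For each $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge1/m$, put
$$K_{i,v}^\tau=\Big\{\theta\in\mathbb B:\frac1m\sum_{(x,y)\in S_i}\big(1-y\psi_{\theta,v}(x)\big)_+\le\tau\Big\},\qquad G_\tau=\max\Big\{1,\sqrt{\frac k{\gamma^2\tau m}}\Big\}.$$
The sets $K^\tau_{i,v}$ are convex. User $i$ is *$\tau$-served* if some published $\theta$ is within distance $1/G_\tau$ of some $K_{i,v}^\tau$. Such a user can cover the remaining distance alone.

> **Algorithm 3: Private Personalized Classification**
>
> 1. Publish $M$ and $\theta=0$.
> 2. For each $\tau$ with $G_\tau>1$, run phases $j=0,\dots,\lfloor\log n\rfloor$. The participants in a phase are the users not yet $\tau$-served when it begins. Their losses are $f_{i,v}=G_\tau\,\mathrm{dist}(\cdot,K_{i,v}^\tau)$, or $f_{i,v}\equiv1$ if the set is empty. Run Algorithm 2 with normalizer $n_j=n/2^j$ independently $\lceil\log(2nm)\rceil$ times, and publish the outputs. Divide the budget $\mu^2$ equally among all runs.
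> 3. For each published output $\theta$, including 0, and each $v\in\mathcal V$, user $i$ makes one perceptron pass over $S_i$. The pass starts at $z=0$, predicts the sign of $\psi_{\theta,v}(x)+\langle z,\phi(x)\rangle$, and adds $y\phi(x)/4$ to $z$ after each mistake.
> 4. User $i$ takes the pass with the fewest mistakes and returns the classifier used at a uniformly random step of it.

**Theorem 8.** Algorithm 3 is $(\epsilon,\delta)$-user-level DP in the billboard model. For an absolute constant $C$ and every $d$,
$$\mathbb E\,\mathrm{Err}\le C\cdot\mathrm{OPT}+\widetilde O\left(\frac km+\frac k{\gamma^2n\epsilon}\Big(\frac1{\sqrt m}+\frac{k^{3/2}}m\Big)\right).$$

**Theorem 9.** There is an absolute constant $c>0$ with the following property. Let $2\le k\le m\le c/(\gamma^2\log(nm))$, $d\ge\log(nm)/(c\gamma^2)$ and $\delta\le1/n$. For every $(\epsilon,\delta)$-jointly DP algorithm, whatever classifiers it returns, some instance with $\mathrm{OPT}=0$ has
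$$\mathbb E\,\mathrm{Err}\ge c\min\Big\{1,\ \frac km+\frac k{\gamma^2n\epsilon\sqrt m}\Big\}.$$
If $\delta=0$, some such instance has $\mathbb E\,\mathrm{Err}\ge c\min\{1,k/(\gamma^2n\epsilon)\}$.

For $m\ge k^3$ in this range, the two theorems determine the minimax error on separable data up to logarithms.

**Comparison with [SZB25]:** The term $1/(\gamma\sqrt m)$ in their bound is the usual margin bound for a user who learns alone. Their guarantee is therefore nontrivial only when $m\gtrsim\gamma^{-2}$. Theorems 8 and 9 treat smaller $m$, where collaboration is needed. On non-separable data the results are incomparable: they compete with the empirical margin loss with constant 1, and we compete with the hinge loss with constant $C$.

## 5 Conclusion

Under approximate DP, the non-convexity caused by personal heads adds only a dimension-independent term to the convex rate. This yields minimax rates for polynomially many heads and for margin classification with a shared embedding. Three questions remain open.

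*(i) Computation:* For which losses can hints be sampled efficiently?

*(ii) Large heads:* We do not know the optimal dependence on $h$ in Theorem 5, or the classification rate for $k\le m<k^3$.

*(iii) Noisy labels:* Can the factor $\sqrt m$ be gained while competing with the margin loss itself?

## References

- [ABB+24] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT 2024.
- [ABS+24] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374.
- [BMS22] R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. NeurIPS 2022.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.
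- [CHMS21] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML 2021.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [DTN20] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS 2020.
- [DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
- [Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS 2016.
- [Geo72] A. Geoffrion. Generalized Benders decomposition. J. Optim. Theory Appl., 1972.
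- [GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500.
- [GKM20] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: Tight approximation ratios. NeurIPS 2020.
- [GLOT23] A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited. arXiv:2302.09699.
- [GTU23] A. Ganesh, A. Thakurta, J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT 2023.
- [JRS+21] P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS 2021.
- [LSA+21] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS 2021.
- [LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. Inf. Comput., 1994.
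- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NUZ20] H. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.
- [RSS12] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS 2012.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [SZB25] C. Snedeker, X. Zhou, R. Bassily. Private model personalization revisited. arXiv:2506.19220.
- [XR17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Technical Lemmas

These facts are standard.

**Lemma 10** ([BS16]). Adding $\mathcal N(0,\nu^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2\nu^2)$-zCDP. An $(\epsilon_0,0)$-DP algorithm is $\epsilon_0^2/2$-zCDP. The zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

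**Lemma 11.** If $\varphi$ is bounded and $dP\propto e^{-\varphi}dQ$, then $\mathbb E_P\varphi\le\mathbb E_{P'}\varphi+\mathrm{KL}(P'\|Q)$ for every distribution $P'$.

*Proof.* The right side equals $\mathrm{KL}(P'\|P)-\ln\mathbb E_Qe^{-\varphi}$. It is minimized at $P'=P$, where it is at least $\mathbb E_P\varphi$. ∎

**Lemma 12.** Let the datasets be independent, and let the transcript $W$ be $(\epsilon,\delta)$-user-level DP. If $\Pr[(w,S_i)\in E]\le\beta$ for every fixed $w$, then $\Pr[(W,S_i)\in E]\le e^\epsilon\beta+\delta$.

*Proof.* Compare with the run in which $S_i$ is replaced by an independent copy. ∎

In Corollary 7 and Algorithm 3 we first replace $\delta$ by $\min\{\delta,1/m\}$. This changes only logarithmic factors.

**Lemma 13.** Let $X_1,\dots,X_m\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\beta$:
$$\sum_t\bar X_t\le\sum_tX_t+\sqrt{2m\ln(1/\beta)},\qquad\sum_t\bar X_t\le2\sum_tX_t+2\ln(1/\beta).$$

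*Proof.* The first is Azuma's inequality. For the second, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum_t(\bar X_t/2-X_t)$ is a supermartingale. ∎

**Lemma 14.** Let $\omega\sim\mathcal N(0,\sigma^2I)$. For each $\chi$, let $A(\chi,\cdot)$ be smooth, bounded, 1-Lipschitz and of mean zero.

(a) If $q$ and $\nabla q$ are integrable, then $\mathbb E[A(\chi,\omega)q(\omega)]\le\sigma^2\,\mathbb E\|\nabla q(\omega)\|$ for every fixed $\chi$.

(b) If $\chi$ is random, then $\mathbb EA(\chi,\omega)\le\sigma\sqrt{2I(\chi;\omega)}$.

*Proof.* Part (a) follows from the Gaussian covariance identity
$$\mathrm{Cov}(f,q)=\sigma^2\int_0^1\mathbb E\big\langle\nabla f(\omega),\nabla q(t\omega+\sqrt{1-t^2}\,\omega')\big\rangle\,dt,$$
where $\omega'$ is an independent copy of $\omega$. For (b), each $A(\chi,\cdot)$ is $\sigma$-sub-Gaussian by Gaussian concentration, and the claim is [XR17, Lemma 1]. ∎

## B Missing Proofs for Section 3

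### B.1 Proof of Lemma 2

We bound the sum over rounds $t_0,\dots,T$, assuming that all hints issued after the start of round $t_0$ are honest. Part (a) has $t_0=1$. In part (b), $t_0$ is the first round not yet begun. An unfinished round adds at most $3G/T$, since $a_{v,s}(u)\le f_v(u)\le3G$.

Let $H=\ln((L+1)T)$ be the log of the number of claims. For a claim $q=(v,c)$, write $c_q=c$ and $e_{q,t}=A_{v,t}(u)-c\le3G$. The quantity to bound is $X/T$, where
$$X=\sum_t\sum_qw_t(q)\,c_q+\sum_t\sum_qw_t(q)\,e_{q,t}.\tag{3}$$

**Step 1: the weights.** Let $\lambda_t$ be the least value of $c_q$ among claims alive in round $t$. Let $Z_t=\sum_{q\text{ alive}}e^{-\kappa tc_q}$, and let $\rho_t$ be the $w_t$-mass deleted at the end of round $t$.

The entropy of $w_t$ equals $\kappa t\sum_qw_t(q)c_q+\ln Z_t$ and is at most $H$. Since $Z_t\ge e^{-\kappa t\lambda_t}$,
$$\sum_qw_t(q)\,c_q\le\lambda_t+\frac H{\kappa t}.\tag{4}$$

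Next, $Z_{t+1}\le(1-\rho_t)e^{-\kappa\lambda_t}Z_t$. Put $c^*=\lambda_{T+1}$. Then $Z_{T+1}\ge e^{-\kappa(T+1)c^*}$ and $Z_{t_0}\le e^H$, so
$$\sum_t(\rho_t+\kappa\lambda_t)\le H+\kappa(T+1)c^*.\tag{5}$$

A surviving claim has $w_{t+1}(q)\ge w_t(q)e^{-\kappa(c_q-\lambda_t)}$. Hence, by (4),
$$\sum_q\big(w_t(q)-w_{t+1}(q)\big)_+\le\rho_t+\frac Ht.\tag{6}$$

**Step 2: the tests.** Call the pair $(v,I)$ *inaccurate* if the hint for $I$ satisfies
$$\Big|\sum_{t\in I}\big(A_{v,t}(\tilde u)-A_{v,t}(u)\big)\Big|>G.$$
At level $j$, the affine function $\sum_{t\in I}A_{v,t}$ has gradient of norm at most $2^jG$, and it is fixed before the hint is drawn. Given the past, the pair is therefore inaccurate with probability at most $2e^{-\Lambda}=T^{-2}$. If $q=(v,c)$ survives the test of $I$, then
$$\sum_{t\in I}e_{q,t}\le2G+3G|I|\cdot\mathbf 1[(v,I)\text{ inaccurate}].\tag{7}$$

**Step 3: the second sum in (3).** Write
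$$\sum_tw_t(q)\,e_{q,t}=\int_0^1\sum_{t:\,w_t(q)>x}e_{q,t}\,dx.$$
Split $\{t\ge t_0:w_t(q)>x\}$ into maximal intervals, and cut these after each multiple of $2^J$. Call the resulting intervals *pieces*.

The last round $t$ of a piece is either a multiple of $2^J$ or satisfies $w_{t+1}(q)\le x<w_t(q)$. By (6), the number of pieces, integrated over $x$ and summed over $q$, is at most
$$T2^{-J}+\sum_t\Big(\rho_t+\frac Ht\Big).$$

A piece without its last round is a disjoint union of at most $2J$ blocks. The claim is alive in the last round, so it passed the tests of all these blocks. By (7), the piece contributes at most $4JG+3G=1/\kappa$, apart from inaccurate pairs. Those contribute in total at most
$$Y=3G\sum_t\sum_{v,c}w_t(v,c)\sum_{I\ni t}\mathbf 1[(v,I)\text{ inaccurate}].$$
The weights $w_t$ are fixed before the hint of any block containing $t$. Thus $\mathbb EY\le3G(J+1)/T$.

**Step 4: conclusion.** Combining Step 3 with (4), (5) and $T2^{-J}\le2h$ gives
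$$X\le\sum_t\Big(\lambda_t+\frac{\rho_t}\kappa+\frac{2H}{\kappa t}\Big)+\frac{2h}\kappa+Y\le(T+1)c^*+\frac{2h+H(3+2\ln T)}\kappa+Y.$$
The middle term on the right is $O(Gh\log^3(2T))$. Since $c^*\le1$, this proves (b).

For (a), choose $v$ with $f_v(u)=f(u)$, and let $c$ be the least grid value with $c\ge f(u)$. By convexity, $e_{(v,c),t}\le0$ for all $t$. So only an inaccurate test can delete this claim. There are at most $2T$ blocks, so it survives with probability at least $1-2/T$. Hence $\mathbb Ec^*\le f(u)+3/T$, which proves (a). ∎

### B.2 Proof of Lemma 3

We may assume $r\le1$. Fix the transcript so far. A user's answers and values depend only on that transcript and the user's own losses. A non-participant contributes zero to both.

Changing one user changes $\nabla\bar a_s$ by at most $2G/n$. The $T^2$ steps therefore cost $T^2(2G/n)^2/(2\nu^2)=\mu^2/2$.

By (2), every $V_i$ lies in $[0,2]$. Changing one user thus changes $n\cdot\mathrm{score}(\tilde u)$ by at most 2, for every $\tilde u$. So a level-$j$ hint is $(4\beta_j,0)$-DP. All hints together cost
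$$\sum_{j=0}^J T2^{-j}\cdot8\beta_j^2=\mu^2/2.$$
Lemma 10 completes the proof. ∎

### B.3 Proof of Lemma 4

When the current history is $\pi$, define
$$\Psi(u)=T^{-2}\sum_{s\text{ played}}\big[\bar a_s(\theta_s)+\langle\hat g_s,u-\theta_s\rangle\big]+\frac1n\sum_iV_i(\pi,u),\qquad\Psi^*=\min_{u\in\Theta}\Psi(u).$$

**Start.** By (2) and the choice of the net, $\Psi^*\le\min_{\mathbb B}F+r+G/(4T^2)$.

**A step.** Let $u$ minimize $\Psi$ before step $s$. Since $\bar a_s$ is affine, the new bracket equals $\bar a_s(u)+\langle\xi_s,u-\theta_s\rangle$. By (1),
$$T^{-2}a_{i,s}(u)+V_i(\pi\circ\theta_s,u)\le V_i(\pi,u).$$
So $\Psi(u)$ increases by at most $T^{-2}\langle\xi_s,u-\theta_s\rangle$. This has conditional mean zero. Hence $\mathbb E\Psi^*$ does not increase.

**A hint.** Let $u$ minimize $\Psi$ before a level-$j$ hint, and let $\Psi^*(\tilde u)$ be the minimum after publishing $\tilde u$. This differs from $\mathrm{score}(\tilde u)$ by a quantity that does not depend on $\tilde u$. By (1), an honest hint for $u$ preserves $\Psi(u)$ in expectation. Therefore
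$$\mathbb E_{\tilde u\sim\mathcal N(u,\sigma_j^2I)}\Psi^*(\tilde u)\le\Psi^*.$$

Apply Lemma 11 with $\varphi=\beta_jn\Psi^*(\cdot)$, $Q=\mathcal N(0,\sigma_j^2I)$ and $P'=\mathcal N(u,\sigma_j^2I)$. Here $\mathrm{KL}(P'\|Q)\le4^j\Lambda$. So the published hint increases $\Psi^*$ by at most $4^j\Lambda/(\beta_jn)$ in expectation. Since $2^J\le T/h$, the total over all hints is
$$\sum_{j=0}^J\frac T{2^j}\cdot\frac{4^j\Lambda}{\beta_jn}=\frac{4\Lambda\sqrt{J+1}\,T^{3/2}}{n\mu}\sum_{j=0}^J2^{j/2}\le\frac{14\Lambda\sqrt{J+1}\,T^2}{n\mu\sqrt h}.$$

**End.** Now all $V_i$ vanish. Each $a_{i,s}(\theta_s)$ is an average of the values $f_{i,v}(\theta_s)$, so $\bar a_s(\theta_s)\ge F(\theta_s)$. Thus
$$T^{-2}\sum_sF(\theta_s)\le\Psi^*+T^{-2}\max_{u\in\mathbb B}\sum_s\langle\hat g_s,\theta_s-u\rangle.$$
Projection and rounding give, for every $u\in\mathbb B$,
$$\|\theta_{s+1}-u\|^2\le\|\theta_s-u\|^2-2\eta\langle\hat g_s,\theta_s-u\rangle+\eta^2\|\hat g_s\|^2+T^{-2}.$$
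Summing over $s$ bounds the maximum by $1/\eta+\frac\eta2\sum_s\|\hat g_s\|^2$. Since $\mathbb E\|\hat g_s\|^2\le G^2+p\nu^2$, its expectation divided by $T^2$ is at most
$$\frac{\sqrt{2(G^2+p\nu^2)}}T\le\frac{\sqrt2\,G}T+\frac{3G\sqrt p}{n\mu}.$$
Adding the contributions proves the lemma. ∎

### B.4 Proof of Theorem 5

Privacy follows from Lemmas 3 and 10. Put $T_0=\sqrt h\,(Gn\mu)^{1/3}$ and note that
$$\frac{Gh}{T_0}=\frac{T_0^2}{n\mu\sqrt h}=\sqrt h\Big(\frac{G^2}{n\mu}\Big)^{1/3}.$$
If $T_0<h$ or $r>1$, the claimed bound is at least 1 and holds trivially. Otherwise $T_0\le T<2T_0$, and Lemma 4 gives the bound. ∎

### B.5 Proof of Theorem 6

For the losses $(1-\langle x_i,\theta\rangle)/2$ with $\|x_i\|\le1$ and $\delta=o(1/n)$, [BST14] proves the lower bound $\Omega(\min\{1,\sqrt p/(n\epsilon)\})$.

Put $b=\lceil1/\epsilon\rceil$, $N=\lfloor n/(2b)\rfloor$ and $p'=\min\{p,\lfloor N^{2/3}\rfloor\}$. If $p'$ is below a large absolute constant, the bound of [BST14] implies the theorem. Otherwise it suffices to prove the bound $\Omega(q)$, where
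$$q=\frac{p'}{128N}\le\frac1{\sqrt{p'}}.$$
Our losses depend on only $p'$ coordinates, so we work in $\mathbb R^{p'}$.

**The instance.** Hoeffding's inequality and greedy selection give a code $\mathcal C\subset\{\pm1/\sqrt{p'}\}^{p'}$ with $|\mathcal C|\ge e^{p'/32}$ and pairwise inner products at most $1/4$. There are two kinds of users. Any remaining users have loss zero.

1. There are $N$ groups of $b$ identical users. Each group rejects each codeword independently with probability $q$. Its loss is the distance to the convex hull of 0 and its accepted codewords.
2. For each coordinate $j$, there are $\lfloor n/(2p')\rfloor$ users with loss $\min\{1-\theta_j,1+\theta_j\}$.

The second kind contributes the same amount $F_0$ at every codeword. Since $\|\theta\|_1\le\sqrt{p'}\|\theta\|$, its contribution at any $\theta\in\mathbb B$ is at least $F_0+(1-\|\theta\|)/(4\sqrt{p'})$.

**The optimum.** A codeword is accepted by all groups with probability $(1-q)^N\ge e^{-p'/64}$. Set one codeword aside, and use it only if no other is accepted by all. By independence,
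$$\mathbb E\min F\le F_0+q\exp\big(-(e^{p'/32}-1)e^{-p'/64}\big).\tag{8}$$

**A private output.** Let $\theta$ be the output, and let $c(\theta)$ maximize $\langle c,\theta\rangle$ over $\mathcal C$. Every other codeword $c'$ satisfies
$$\langle c',\theta\rangle\le\Big\langle\frac{c(\theta)+c'}2,\theta\Big\rangle\le0.8\|\theta\|.$$
So if $\|\theta\|\ge0.9$, a group that rejects $c(\theta)$ has loss at least $0.1$.

If $\Pr[\|\theta\|\ge0.9]\le1/2$, the users of the second kind give $\mathbb EF(\theta)\ge F_0+q/80$.

Otherwise fix a group, and let $\theta'$ be the output after resampling that group's data. Then $\theta'$ is independent of the group's original rejections. With probability at least $q/2$, we have $\|\theta'\|\ge0.9$ and the original group rejects $c(\theta')$. Group privacy, with $b\epsilon\le2$, gives
$$q/2\le e^2\Pr\big[\|\theta\|\ge0.9\text{ and the group rejects }c(\theta)\big]+be^2\delta.$$
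For large $p'$ we have $be^2\delta\le e^2/(2N)\le q/4$. The groups contain at least $n/4$ users, so $\mathbb EF(\theta)\ge F_0+q/(160e^2)$.

In both cases, comparison with (8) gives expected excess loss $\Omega(q)$ on the random instance, and hence on some fixed instance. ∎

### B.6 Proof of Corollary 7

Run Algorithm 2 on
$$f_{i,v}(\theta)=\min_{\theta'\in\mathbb B}\Big[\frac1m\sum_{z\in S_i}\ell(\theta',v,z)+\frac G{\sqrt m}\|\theta-\theta'\|\Big].$$
These functions are nonnegative, convex and $G/\sqrt m$-Lipschitz. Taking $\theta'=\theta$ shows that $\mathbb E\min F$ is at most the benchmark.

For each head $v$ and each $\varrho\in\{1/G,2/G,\dots,\lceil2G\rceil/G\}$, user $i$ makes one pass of projected online gradient descent from $\theta^{\rm priv}$, with step size $\varrho/(G\sqrt m)$. Against any point within distance $\varrho$, the average regret is at most $G\varrho/\sqrt m$ [Zin03]. So some pass has average capped loss at most $f_i(\theta^{\rm priv})+1/\sqrt m$. The user takes the pass with the least capped loss and returns its head and a uniformly random iterate.

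For a fixed starting point, apply Lemma 13 with a union bound over passes. Except with probability $1/m$, every pass has average capped population loss at most its observed average plus $\widetilde O(\sqrt{h/m})$. Lemma 12 transfers this to $\theta^{\rm priv}$, with failure probability $O(1/m)$. Averaging over users and applying Theorem 5 finishes the proof. ∎

## C Missing Proofs for Section 4

### C.1 Proof of Theorem 8

Whether a user participates in a run depends only on their own data and the earlier transcript. Privacy therefore follows from Lemmas 3 and 10.

**Step 1: projection.** Let $(U,v_1^*,\dots,v_n^*)$ attain OPT. Apply the Johnson–Lindenstrauss lemma to the sample points, the columns of $U$ and the vectors $Uv_i^*$. With probability at least $1-1/m$, $M$ preserves all their inner products, including squared norms, to within $\gamma/4$. The complementary event adds at most $1/m$ to the expected error, so we work on this event.

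Then $\theta^*=MU/(2\sqrt k)$ lies in $\mathbb B$, and $\phi(x)=Mx$ on the samples. Let $v_i\in\mathcal V$ be nearest to $v_i^*$. For $x$ in $S_i$,
$$\big|\langle MUv_i,Mx\rangle-\langle Uv_i^*,x\rangle\big|\le\frac\gamma4+2\sqrt k\cdot\frac\gamma{16\sqrt k}\cdot2=\frac\gamma2.$$
Hence $(1-y\psi_{\theta^*,v_i}(x))_+\le2(1-y\langle x,Uv_i^*\rangle/\gamma)_+$.

Let $\zeta_i$ be the average of the right side over $S_i$. Then $\mathbb E\frac1n\sum_i\zeta_i=2\,\mathrm{OPT}$, and $\theta^*\in K_{i,v_i}^\tau$ whenever $\zeta_i\le\tau$. Put $b_\tau=|\{i:\zeta_i>\tau\}|$.

**Step 2: few users remain unserved.** Let $N_\tau$ be the number of users not $\tau$-served at the end. If $G_\tau=1$, the point 0 gives $N_\tau\le b_\tau$, and we set $n(\tau)=0$.

Otherwise apply Theorem 5, with $p=\widetilde O(k/\gamma^2)$ and $h=\widetilde O(k)$. There are only polylogarithmically many runs. So a run with at most $n_j$ participants has expected excess loss at most $1/16$ whenever $n_j\ge n(\tau)$, where
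$$n(\tau)=\widetilde O\Big(\frac{G_\tau\sqrt p+G_\tau^2h^{3/2}}\epsilon\Big)=\widetilde O\Big(\frac k{\gamma^2\epsilon\sqrt{\tau m}}+\frac{k^{5/2}}{\gamma^2\epsilon\tau m}\Big).$$

Suppose phase $j$ has at most $n_j$ participants and $n_j\ge\max\{16b_\tau,n(\tau)\}$. Then $F(\theta^*)\le1/16$, so $\mathbb EF(\theta^{\rm priv})\le1/8$. By Markov's inequality, each run has $F(\theta^{\rm priv})\le1/2$ with probability at least $3/4$. A participant who remains unserved has $f_i(\theta^{\rm priv})=1$. One such run therefore leaves at most $n_{j+1}$ users unserved.

A phase fails with probability at most $(2nm)^{-2}$. By induction and a union bound, except with probability $1/m$,
$$N_\tau\le16b_\tau+n(\tau)\quad\text{for all }\tau.\tag{9}$$

**Step 3: mistakes.** Suppose user $i$ is $\tau$-served by $\theta$. Take $\theta'\in K_{i,v}^\tau$ with $\|\theta'-\theta\|\le1/G_\tau$, and put $z^*=\frac{4\sqrt k}\gamma(\theta'-\theta)v$. Then
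$$\|z^*\|^2\le16\tau m,\qquad\psi_{\theta,v}+\langle z^*,\phi\rangle=\psi_{\theta',v}.$$
In the pass for $(\theta,v)$, a mistake on $(x,y)$ changes $\|z-z^*\|^2$ by
$$\tfrac12y\langle z-z^*,\phi(x)\rangle+\tfrac1{16}\|\phi(x)\|^2\le-\tfrac12y\psi_{\theta',v}(x)+\tfrac14\le\tfrac12\big(1-y\psi_{\theta',v}(x)\big)_+-\tfrac14.$$
So this pass makes at most $4\|z^*\|^2+2\tau m\le66\tau m$ mistakes.

Let $m_i$ be the number of mistakes in the pass chosen by user $i$. Each value of $\tau$ equals the smallest value, which is at most $2/m$, plus the sum of all values below $\tau$. Consequently
$$\frac{m_i}m\le66\Big(\frac2m+\sum_\tau\tau\cdot\mathbf 1[i\text{ is not }\tau\text{-served}]\Big).$$
This also holds for a user who is never served. Using (9) and $\sum_\tau\tau b_\tau\le2\sum_i\zeta_i$, we get
$$\frac1n\sum_i\frac{m_i}m\le O\Big(\frac1m+\frac1n\sum_i\zeta_i\Big)+\widetilde O\Big(\frac k{\gamma^2n\epsilon\sqrt m}+\frac{k^{5/2}}{\gamma^2n\epsilon m}\Big).$$

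**Step 4: generalization.** For a fixed transcript, the log of the number of passes is $\widetilde O(k)$. Apply the second part of Lemma 13 with a union bound. Except with probability $1/m$, every pass has average population error at most twice its mistake rate plus $\widetilde O(k/m)$. Lemma 12 transfers this to the actual transcript, with failure probability $O(1/m)$ for each user. Taking expectations proves the theorem. ∎

### C.2 Proof of Theorem 9

**The term $k/m$.** Let $U$ span the first $k$ coordinates, and draw each $v_i$ independently and uniformly from $\{\pm1/\sqrt k\}^k$. Give mass $1/m$ to each of $e_2,\dots,e_k$ and the rest to $e_1$. The margin is $1/\sqrt k\ge\gamma$. Each light point is absent from $S_i$ with probability at least $1/4$, and its label is then independent of all the data. So $\mathbb E\,\mathrm{Err}\ge(k-1)/(8m)$.

**The instance for the privacy terms.** Put $\sigma=12\gamma$ and $d_0=\lceil\gamma^{-2}\ln(100nm)\rceil$. For small enough $c$,
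$$\gamma\le1/17,\qquad d\ge d_0+1,\qquad3\sigma^2\sqrt{md_0}\le1/4.$$
We work in $\mathbb R^{d_0}$ with one additional orthogonal direction $e_0$.

For an integer $g$ chosen below, split $\min\{n,kg\}$ users into at most $k$ groups of size at most $g$. Each group independently draws $\omega\sim\mathcal N(0,\sigma^2I_{d_0})$. Its members' examples have a uniform label $y$ and
$$x=\frac{y(\omega+\xi)}{3\sqrt{d_0}},\qquad\xi\sim\mathcal N(0,I_{d_0}).$$
All other users have $x=ye_0$. Call this the *Gaussian instance*.

To obtain a valid instance, condition each $\omega$ on $\sigma^2d_0/2\le\|\omega\|^2\le2\sigma^2d_0$. Then condition each $\xi$ on $\|\xi\|\le2\sqrt{d_0}$ and $\langle\xi,\omega\rangle\ge-\|\omega\|^2/2$. Now $\|x\|\le1$. The unit vector $(e_0+\omega/\|\omega\|)/\sqrt2$ separates both the group and the ungrouped users with margin at least $\sigma/12=\gamma$. There are at most $k$ such vectors, so $\mathrm{OPT}=0$.

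By Gaussian and chi-squared tail bounds, each conditioning removes probability at most $2e^{-9\gamma^2d_0}\le2(100nm)^{-9}$. The two instances, together with one test point, can therefore be coupled to agree with probability at least $7/8$. It suffices to show that each grouped user has expected error at least $1/4$ on the Gaussian instance. This gives
$$\mathbb E\,\mathrm{Err}\ge\tfrac18\min\{1,kg/n\}.\tag{10}$$

Fix a grouped user $j$, and condition on all data outside their group. Let $\chi$ be the classifier of user $j$, and let $A(\chi,\omega)=\mathbb E[y\chi(x)]$ for a fresh example. The error is $(1-A)/2$, so we must show $\mathbb EA\le1/2$.

As a function of $\omega$, $A$ is the convolution of a standard Gaussian with an odd function bounded by 1. It is therefore smooth, odd and 1-Lipschitz, and Lemma 14 applies.

**Approximate DP.** Let $q_\chi(\omega)$ be the density of the law of $\chi$ given $\omega$, relative to its law at $\omega=0$. Let $Z_i\sim\mathcal N(0,mI)$ be the sum of the noise vectors of group member $i$. Differentiating the Gaussian likelihood gives
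$$\nabla\ln q_\chi(\omega)=\mathbb E\Big[\sum_iZ_i\,\Big|\,\chi,\omega\Big].$$
Let $\mathbf e(\chi,\omega)$ be a unit vector in this direction. Integrating Lemma 14(a) over $\chi$ gives
$$\mathbb EA\le\sigma^2\,\mathbb E\|\nabla\ln q_\chi(\omega)\|=\sigma^2\sum_i\mathbb EX_i,\qquad X_i=\langle\mathbf e(\chi,\omega),Z_i\rangle.$$

For $i=j$, we have $\mathbb EX_j\le\mathbb E\|Z_j\|\le\sqrt{md_0}$.

For $i\ne j$, let $\chi'$ be the classifier of user $j$ after resampling $S_i$. Then $X_i'=\langle\mathbf e(\chi',\omega),Z_i\rangle$ has law $\mathcal N(0,m)$. Given $\omega$ and all the data, $X_i$ and $X_i'$ are $(\epsilon,\delta)$-indistinguishable and bounded in absolute value by $\|Z_i\|$. Applying this to their positive and negative parts,
$$\mathbb EX_i\le(e^\epsilon-e^{-\epsilon})\sqrt{\frac m{2\pi}}+2\delta\sqrt{md_0}\le\epsilon\sqrt m+2\delta\sqrt{md_0}.$$

Since $\delta\le1/n$, we conclude that
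$$\mathbb EA\le\sigma^2\big(3\sqrt{md_0}+(g-1)\epsilon\sqrt m\big).$$
This is at most $1/2$ for $g=1+\lfloor1/(4\sigma^2\epsilon\sqrt m)\rfloor$. Taking the larger of (10) and $(k-1)/(8m)$ proves the first claim.

**Pure DP.** We have $I(S_j;\omega)\le m\sigma^2d_0/2$. Given $S_j$, group privacy bounds the law of $\chi$ by $e^{\epsilon(g-1)}$ times its law when the other members hold fixed data. Hence $I(\chi;\omega\mid S_j)\le\epsilon(g-1)$. Lemma 14(b) gives
$$\mathbb EA\le\sigma^2\sqrt{md_0}+\sigma\sqrt{2\epsilon(g-1)}.$$
This is at most $1/2$ for $g=1+\lfloor1/(32\sigma^2\epsilon)\rfloor$, and (10) proves the second claim. ∎
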